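# Feedback for groups: maximal independent sets in hypergraphs of bounded rank in O(log n) rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scott, Jeavons and Xu showed that a network finds a maximal independent set in $O(\log n)$ expected steps if each node adjusts its signalling probability in response to its neighbours. We ask whether feedback is equally effective when a conflict can involve up to $r$ nodes, that is, in a hypergraph of rank $r$. For fixed $r\ge3$, the best published bounds are $O(\log^2 n)$ rounds with unbounded messages and $(\log n)^{2^{r+3}+O(1)}$ rounds with short messages. We give a randomised algorithm in which every subset of every edge keeps its own probability and adjusts it by one bit of feedback. For every fixed rank it finishes in $O(\log n)$ rounds with high probability, using one-bit messages between the edges and their vertices, given identifiers of $O(\log n)$ bits. This is optimal for such messages. For fixed rank we also obtain $O(\log\Delta)+\mathrm{poly}(\log\log n)$ rounds with unbounded messages, where $\Delta$ is the maximum degree, and a deterministic parallel algorithm with running time $O(\log^2 n)$.

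## 1. INTRODUCTION

A set of vertices in a hypergraph is *independent* if it contains no edge. It is a *maximal independent set* (MIS) if no vertex can be added to it without completing an edge. The *rank* of the hypergraph is the size of its largest edge, so graphs have rank 2. Higher ranks arise whenever a combination of choices is forbidden although each pair of them is allowed. For example, choosing a maximal set of nodes that spans no triangle is an MIS problem of rank 3.

For graphs, the algorithms of Luby [17] and of Alon, Babai and Itai [2] take $O(\log n)$ rounds, and Métivier *et al.* [19] achieved this with one-bit messages. Khoury and Schild [14] recently proved that $\Omega(\log n/\log\log n)$ rounds are needed even with unbounded messages.

A particularly simple solution comes from lateral inhibition between cells. In the algorithm of Afek *et al.* [1], nodes beep at random, and a node that beeps alone joins the set. Scott, Jeavons and Xu [21] proved that every preset sequence of global beeping probabilities needs $\Omega(\log^2 n)$ steps on some graphs. They also proved that $O(\log n)$ steps suffice if each node lowers its probability on hearing a beep and raises it otherwise. Ghaffari [9] used a related rule to bound the time at each node in terms of its own degree.

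Much less is known for hypergraphs, where the parallel problem goes back to the survey of Karp and Ramachandran [12]. Beame and Luby [5] and Kelsen [13] obtained randomised polylogarithmic time for fixed rank $r$, with an exponent that grows factorially in $r$. Harris [11] improved the time to $(\log n)^{2^{r+3}+O(1)}$, and gave deterministic and distributed versions with the same bound. With unbounded messages, Kutten *et al.* [16] obtained $O(\log^2 n)$ rounds for any rank. There are further results for rank 3 [6], linear hypergraphs [18] and small degrees [3]. We know of no earlier bound of $O(\log n)$ rounds for general hypergraphs of rank 3, even with unbounded messages.

Harris's randomised algorithm uses preset global probabilities, so the lower bound of [21] applies to it. This suggests trying feedback. However, the analysis of feedback in graphs rests on a dichotomy: the neighbours that obstruct a vertex are either likely to join the set, or likely to lower their probabilities. In a hypergraph a vertex is obstructed by *groups* of neighbours, and for groups the dichotomy fails.

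To see this, take $q$ disjoint pairs of vertices, and make the union of any two pairs an edge. Suppose that each vertex beeps with probability $p$, where $p$ is small but $qp^2$ is large. A pair that beeps is almost certain to conflict with another pair. Yet each vertex meets a conflict only when its partner beeps, which is rare, so feedback tells it to *raise* its probability. Our solution is to give feedback to the groups themselves.

## 2. RESULTS

Throughout, the hypergraph has $n$ vertices and $m$ distinct edges, each of size between 2 and $r$. (A vertex that forms an edge by itself can be removed at the start, with all its edges.) The degree $\deg(v)$ is the number of edges containing $v$, and $\Delta\ge2$ is an upper bound on the degrees. The rank $r$ is fixed and known, and implied constants may depend on it.

We use two synchronous distributed models. In both, the vertices have distinct identifiers of a common length $O(\log n)$.

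- In the *one-bit model* there is a processor for each vertex and each edge, and each edge is linked to its vertices. In a round, each link carries at most one bit in each direction. This is the server–client model of [16] with the smallest possible bandwidth.
- In the *LOCAL model*, vertices that share an edge exchange messages of any size.

Our algorithm is summarised in Table 1. A *face* is a single vertex or a nonempty subset of an edge. Every face beeps at random, except that edges never beep. A silent face $Z$ *inhibits* a smaller face $X\subsetneq Z$ if all the proper subfaces of $Z$ beep, apart possibly from those contained in $X$. Thus a silent face acts as a temporary edge, and it prevents the larger faces containing it from inhibiting their vertices. In a graph, a vertex is inhibited exactly when a neighbour beeps, and we recover the rule of [21] with different constants.

| | |
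|---|---|
| 1. | Set $p=0$ at every edge and $p=1$ at every other face |
| 2. | **while** some vertex is active, at each step **do** |
| 3. | &emsp;Each face beeps with its probability $p$ |
| 4. | &emsp;Each inhibited face reduces $p$ by a constant factor |
| 5. | &emsp;Every other face increases $p$ by a small factor (up to 1) |
| 6. | &emsp;Each active vertex that beeped and was not inhibited joins the set |
| 7. | &emsp;Faces contained in the set fix $p=1$ |
| 8. | &emsp;Each vertex that would now complete an edge drops out, with its faces |

**Table 1:** The algorithm. The factor in line 5 is larger for larger faces.

Our main result is that each vertex $v$ makes its decision within $O(\log(1+\deg v)+\log(1/\epsilon))$ steps with probability at least $1-\epsilon$ (Theorem 2). For every fixed rank, it follows that an MIS can be found:

- in $O(\log n)$ rounds of the one-bit model, with high probability and in expectation (Theorem 8), which is optimal (Theorem 1);
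- in $O(\log\Delta)+\mathrm{poly}(\log\log n)$ rounds of the LOCAL model with high probability, if $n$ and $\Delta$ are known (Theorem 9);
- deterministically, in parallel time $O(\log^2 n)$ with polynomially many processors (Theorem 10).

So these standard bounds for graphs hold at every fixed rank. The rank no longer appears in the exponent of $\log n$. It does appear in the constant factor, for which our bound is $2^{r^{O(r)}}$.

The analysis builds on the distinction between light and heavy vertices in [21], and on the notion of the collapse of a set in [5, 11]. The new ingredients are the feedback rule for faces and a potential function defined recursively over them. The main difficulty is that temporary edges obstruct vertices without bringing them any closer to a decision. We overcome it by letting each face recover much faster than its subfaces can grow.

## 3. LOWER BOUND FOR ONE-BIT MESSAGES

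We first record that logarithmic time is necessary, already for graphs. This is a version of the symmetry argument of Kothapalli *et al.* [15]. We include it because our model has identifiers and processors on the edges.

**THEOREM 1.** *Let $n$ be a multiple of 3. For every algorithm in the one-bit model there is an input, consisting of $n/3$ disjoint triangles with identifiers of length $3\lceil\log_2 n\rceil$, on which with probability $1-o(1)$ the algorithm has not output an MIS after $\lfloor(\log_2 n)/40\rfloor$ rounds.*

PROOF. Each triangle gives a cycle of six processors. Number their links so that rotating the triangle preserves the numbering. Choose identifiers independently and uniformly, letting the algorithm behave in any fixed way if it sees a repeated identifier.

An *action* of a processor consists of what it sends on its two links (0, 1 or nothing) and its current output (in, out or undecided). There are at most 27 actions. Given all past actions in a triangle, the private data of its six processors are independent. If the past is invariant under rotation, the next actions of the three vertices are identically distributed, and so are those of the three edges.

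Three independent copies of a variable with at most 27 values agree with probability at least $27^{-2}$. With $t=\lfloor(\log_2 n)/40\rfloor$ and $n$ large, a triangle therefore stays invariant for $t+1$ actions with probability at least $27^{-4(t+1)}\ge n^{-1/2}$.

The triangles are independent, so with probability $1-o(1)$ one of them stays invariant. Its three vertices have the same output, which cannot describe an MIS. The identifiers are distinct with probability at least $1-1/n$, so some assignment of distinct identifiers has the stated property. □

## 4. UPPER BOUND FOR PROBABILITIES CHOSEN BY GROUPS

Set
$$\delta_r=2^{-6r},\qquad \delta_j=\delta_{j+1}^{\,2r+3},\qquad N_j=\delta_{j+1}^{-2}\qquad(1\le j<r).$$
For faces $X\subsetneq Z$, let
$$\mathcal W(X,Z)=\{W: W\subsetneq Z,\ W\not\subseteq X\}.$$

*Definition 1.* The algorithm maintains a set $I$, initially empty. Each vertex is in $I$, *excluded* or *active*, and initially all are active. A face is *settled* if it is contained in $I$, *discarded* if it contains an excluded vertex, and *active* otherwise. Discarded faces play no further part.

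Each face $Z$ that is not an edge has an integer *level* $d(Z)$, initially 0. We put $p(Z)=0$ if $Z$ is an edge, $p(Z)=1$ if $Z$ is settled, and otherwise
$$p(Z)=(1-1/N_{|Z|})^{d(Z)}.$$
Each step proceeds as follows.

- Each face $Z$ tosses a coin, and beeps with probability $p(Z)$.
- An active face $Z$ *inhibits* an active face $X\subsetneq Z$ if $Z$ is silent and every face in $\mathcal W(X,Z)$ beeps.
- Each active face $X$ that is not an edge adds $N_{|X|}$ to its level if it is inhibited by some face. Otherwise it replaces $d(X)$ by $\max\{d(X)-1,0\}$.
- Each active vertex $v$ joins $I$ if $\{v\}$ beeps and is not inhibited.
- Each remaining active vertex $v$ is excluded if $I\cup\{v\}$ now contains an edge.

The coins may be taken to be independent. In this section we assume only that, given the past, any $2^{r+1}$ of the coins in a step are independent.

**THEOREM 2.** *Let $K_r=1/\delta_1=2^{6r(2r+3)^{r-1}}$. In any hypergraph of rank at most $r$, the probability that a vertex $v$ is still active after $t$ steps is at most*
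$$(1+\deg v)\,e^{-t/K_r}.$$

We prepare for the proof by studying a single step, starting from an arbitrary reachable state. A prime denotes a value after the step. The *coins inside* a face $Y$ are the coins of the faces contained in $Y$, and $\mathbb E_Y$ denotes expectation conditional on them.

**PROPOSITION 3.** *Every face contained in $I'$ beeped during the step. In particular, $I'$ is independent.*

PROOF. Otherwise, let $Z\subseteq I'$ be a minimal silent face. Settled faces beep, so $Z$ contains a vertex $v$ that has just joined. Since $\{v\}$ beeped, $Z\ne\{v\}$. By minimality $Z$ inhibits $\{v\}$, a contradiction. The second statement follows because edges are silent. □

A vertex is excluded only when it cannot be added to $I$. Hence $I$ is an MIS once no vertex is active.

For active faces $X\subsetneq Z$, put
$$g(X,Z)=\prod_{W\in\mathcal W(X,Z)}p(W),\qquad h(X,Z)=g(X,Z)\,(1-p(Z)).$$
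Thus $h(X,Z)$ is the probability that $Z$ inhibits $X$. If $X\subsetneq U\subsetneq Z$, then $\mathcal W(X,Z)$ is the disjoint union of $\mathcal W(X,U)$, $\{U\}$ and $\mathcal W(U,Z)$, so
$$g(X,Z)=g(X,U)\,p(U)\,g(U,Z).\tag{1}$$

All sums over faces below are over active faces. Let $\pi(X)$ be the probability that $X$ is inhibited, and let $B(X)=\sum_{Z\supsetneq X}h(X,Z)$. Whether $Z$ inhibits $X$ does not involve the coins inside $X$, so a union bound gives
$$\mathbb E_X\,\mathbf 1[X\text{ is inhibited}]\le B(X).\tag{2}$$
Set $\lambda=2^{-3r-2}$, and note that $8\delta_r\le\lambda$. An active face $X$ is *light* if $\pi(X)<\lambda$, and *heavy* otherwise.

A face can be light even though $B(X)$ is large, because the faces above it may overlap heavily. We handle this with the familiar alternative between spread weightings and small covers (see, for example, [7]).

A *weighting over $X$* gives each active face $Z\supsetneq X$ a weight $\omega(Z)\in[0,1]$. For active $U\supseteq X$, write
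$$\omega[U]=\sum_{Z\supsetneq U}\omega(Z)\,h(U,Z).$$
The weighting is *spread* if $\omega[U]\le1$ for all $U\supsetneq X$.

**LEMMA 4.** *Let $\omega$ be a spread weighting over $X$, and let $M$ be the total weight of the faces that inhibit $X$. Then*
$$\mathbb EM^2\le\omega[X]\,(\omega[X]+2^r)\qquad\text{and}\qquad\pi(X)\ge\frac{\omega[X]}{\omega[X]+2^r}.$$

PROOF. Consider distinct faces $Z,Z^*\supsetneq X$. If one contains the other, they cannot both inhibit $X$, since the smaller would have to be both silent and beeping. Otherwise $U=Z\cap Z^*$ is a proper subset of each, and both inhibit $X$ with probability $h(X,Z)\,h(U,Z^*)$. Grouping the faces $Z^*$ by $U$, and including the diagonal terms, we get
$$\mathbb EM^2\le\sum_Z\omega(Z)h(X,Z)\Big(1+\omega[X]+\sum_{X\subsetneq U\subsetneq Z}\omega[U]\Big)\le\omega[X](\omega[X]+2^r).$$
As $\mathbb EM=\omega[X]$, the bound on $\pi(X)$ follows from the Cauchy–Schwarz inequality. □

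The next lemma shows that a light face is rarely inhibited from outside a larger face, whatever happens inside that face.

**LEMMA 5.** *Let $W$ be a light face contained in an active face $Y$. Conditional on the coins inside $Y$, the probability that $W$ is inhibited by some $Z$ with $Z\cap Y=W$ is at most $2^{-r-1}$.*

PROOF. Choose a spread weighting $\omega$ over $W$ that maximises $\sum_Z\omega(Z)$. Since $\pi(W)<\lambda\le1/2$, Lemma 4 gives $\omega[W]\le2^{r+1}\lambda$. Call $U\supsetneq W$ *tight* if $\omega[U]=1$. If $\omega(Z)<1$, there is a tight $U$ with $W\subsetneq U\subsetneq Z$, since otherwise we could increase $\omega(Z)$.

Suppose that $Z$ inhibits $W$ and $Z\cap Y=W$. Then either $\omega(Z)=1$, or there is a tight $U$ with $U\cap Y=W$ such that $U$ and all of $\mathcal W(W,U)$ beep. For a given $Z$ or $U$, the event in question involves fewer than $2^r$ coins, none of them inside $Y$. Its probability is therefore unchanged by the conditioning. By a union bound and (1), the probability we want is at most
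$$\omega[W]+\sum_{U\text{ tight}}g(W,U)\,p(U)\,\omega[U]\le2^r\omega[W]\le2^{2r+1}\lambda=2^{-r-1}.\qquad□$$

An active face $X$ is *doomed* if $I\cup X$ contains an edge, and *viable* otherwise. Active single vertices are viable, and active faces of size $r$ are doomed. The algorithm does not use this distinction.

A viable face $X$ *collapses* in the step if $I'\cup X$ contains an edge. Let $\kappa(X)$ be the probability of this. A doomed face $Z\supsetneq X$ is a *threat* to $X$ if every active face in $\mathcal W(X,Z)$ is light. Let $L(X)$ be the sum of $h(X,Z)$ over all threats $Z$ to $X$.

**LEMMA 6.** *Every viable face $X$ satisfies $\kappa(X)\ge\lambda\min\{L(X),1\}$.*

PROOF. Give weight 1 to the threats and weight 0 to the other faces above $X$. We first show that this weighting $\omega$ is spread. If not, take a maximal $U\supsetneq X$ with $\omega[U]>1$. Then $\omega$ restricts to a spread weighting over $U$, so $\pi(U)>1/(1+2^r)>\lambda$ by Lemma 4. But $U\in\mathcal W(X,Z)$ for some threat $Z$, so $U$ is light, a contradiction.

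Take an independent copy of all the coins. Form a *mixed* family by using the real coin for each face disjoint from $X$, and the copy for each face that meets $X$. The mixed family has the same marginals as the real one, and is again $2^{r+1}$-wise independent. For each threat $Z$, let $F_Z$ be the event that $Z$ inhibits $X$ according to the mixed coins. Let $M$ count the events $F_Z$ that occur. Lemma 4 gives $\mathbb EM^2\le L(L+2^r)$, where $L=L(X)$.

Fix a threat $Z$ with $h(X,Z)>0$, put $Y=Z\setminus X$, and condition on $F_Z$. For the real coins, this says only that every face inside $Y$ beeps. Suppose that an active vertex $y\in Y$ fails to join. Then some face $Z^*$ inhibits $\{y\}$, and $Z^*\not\subseteq Y$ because $Z^*$ is silent. So $Z^*$ also inhibits $W=Z^*\cap Y$. This face is active and belongs to $\mathcal W(X,Z)$, so it is light.

There are fewer than $2^r$ choices of $W$. By Lemma 5, all the active vertices of $Y$ join with conditional probability at least $1/2$. If they do, then $I'\cup X\supseteq I\cup Z$, so $X$ collapses.

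Let $M^*\le M$ count the threats $Z$ for which $F_Z$ occurs and $Z\setminus X\subseteq I'$. We have shown that $\mathbb EM^*\ge L/2$. Hence, if $L>0$,
$$\kappa(X)\ge\frac{(\mathbb EM^*)^2}{\mathbb EM^2}\ge\frac{L}{4(L+2^r)}\ge\lambda\min\{L,1\}.\qquad□$$

PROOF OF THEOREM 2. Give each active face $Z$ the coefficient
$$w(Z)=\delta_{|Z|}^{\,1+2|Z\cap I|},\qquad\text{so that}\qquad\delta_{|Z|}^{\,2r-1}\le w(Z)\le\delta_{|Z|}.$$
Working downwards from the largest faces, define for active $X\subsetneq Z$
$$T(X,Z)=g(X,Z)\,w(Z)\,u(Z),\qquad\Psi(X)=\sum_{Z\supsetneq X}T(X,Z),$$
$$\Theta(X)=(1+8\delta_{|X|})^{d(X)}\,(1+\Psi(X))\qquad(X\text{ viable}),$$
$$u(X)=\begin{cases}(1-p(X))/4&\text{if }X\text{ is doomed},\\ 0&\text{if }X\text{ is viable and }d(X)=0,\\ \Theta(X)&\text{if }X\text{ is viable and }d(X)\ge1.\end{cases}$$
We take $g$, $w$, $u$, $T$ and $\Psi$ to be 0 once a face in their arguments is no longer active, and $\Theta(X)=0$ once $X$ is no longer viable.

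The sum $\Psi(X)$ measures the obstruction that $X$ faces, and $\Theta(X)$ also accounts for the time that $X$ needs to recover. We will show that $\Theta$ contracts in expectation at every vertex. The nonzero terms of $\Psi(X)$ are of three kinds. Terms from viable faces contract by induction on the size. Terms from doomed faces that are not threats contract because of feedback at a heavy subface. Terms from threats may grow slightly, but their growth is paid for by the chance that $X$ collapses.

Every active face has $u(Z)\ge(1-p(Z))/4$, so
$$h(X,Z)\le4\,\delta_{|Z|}^{\,1-2r}\,T(X,Z).\tag{3}$$
If $Z$ is doomed, then $p(Z)$ decreases only when $Z$ is inhibited, so
$$u'(Z)\le u(Z)+p(Z)\,\mathbf 1[Z\text{ is inhibited}].\tag{4}$$

Put $D=8^r$ and
$$s(Z)=p(Z)\,\big(B(Z)+\Psi(Z)\big).$$
We use $s(Z)$ to bound the new contribution that $Z$ makes when it is inhibited. The first claim says that these contributions are negligible beside the terms already present.

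**CLAIM 1.** *For every active face $X$,*
$$\sum_{Z\supsetneq X}g(X,Z)\,w(Z)\,s(Z)\le\frac1{4D}\sum_{Z\supsetneq X}\delta_{|Z|}\,T(X,Z).$$

By (1),
$$g(X,Z)\,s(Z)=\sum_{Z^*\supsetneq Z}\big(h(X,Z^*)+T(X,Z^*)\big).$$
If $|Z^*|=i$, the summand is at most $5\delta_i^{1-2r}T(X,Z^*)$, by (3). Each $Z^*$ arises from fewer than $2^r$ faces $Z$, and each of these has $w(Z)\le\delta_{i-1}=\delta_i^{2r+3}$. So the total coefficient of $T(X,Z^*)$ is at most $5\cdot2^r\delta_i^4\le\delta_i/(4D)$, as required.

When vertices join $I$, some probabilities jump to 1. The next claim shows that the discount in $w$ absorbs these jumps.

**CLAIM 2.** *Let $X\subsetneq Z$ be active faces with $|Z|=j$. Write $g=g(X,Z)$ and $w=w(Z)$. There is a random variable $R\ge1$, depending only on the coins of $\mathcal W(X,Z)$, such that*
$$\mathbb ER\le1+\frac{\delta_j}{2D}\qquad\text{and}\qquad g'w'\le R\,gw.$$
*Moreover, $g'w'\le(R-\tfrac12)\,gw$ whenever an active face in $\mathcal W(X,Z)$ is inhibited.*

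If $g=0$, then $\mathcal W(X,Z)$ contains an edge, so $g'=0$ and we can take $R=1$. Suppose that $g>0$. For $A\subseteq Z\setminus I$, let $G_A$ be the event that all the faces of $\mathcal W(X,Z)$ contained in $I\cup A$ beep. Its probability is the product of their values of $p$. Put
$$\rho=(1+2\delta_j^2)^{2^r},\qquad R=\rho\sum_{A\subseteq Z\setminus I}\delta_j^{2|A|}\,\frac{\mathbf 1[G_A]}{\mathbb P[G_A]}.$$
The term with $A=\emptyset$ equals $\rho\ge1$. Since $\delta_j\le2^{-6r}\le2^{-4r-4}$, we have
$$\mathbb ER\le\rho\,(1+\delta_j^2)^r\le1+2^{r+3}\delta_j^2\le1+\delta_j/(2D).$$

For the remaining bounds we may assume that $X$ and $Z$ stay active. Let $A$ be the set of vertices of $Z$ that join in this step. Then $G_A$ occurs, by Proposition 3, and $w'=\delta_j^{2|A|}w$. The faces of $\mathcal W(X,Z)$ contained in $I\cup A$ now have probability 1, which multiplies $g$ by $1/\mathbb P[G_A]$. Every other $W\in\mathcal W(X,Z)$ has $N_{|W|}\ge\delta_j^{-2}$, so $p'(W)\le(1+2\delta_j^2)p(W)$. Thus $g'w'/(gw)$ is at most the term of $R$ indexed by $A$.

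If $A\ne\emptyset$, that term is at most $R-1$. If $A=\emptyset$, each inhibited face of $\mathcal W(X,Z)$ loses at least half of its probability. So if there is such a face, the ratio is at most $\rho/2\le R-\tfrac12$. This completes Claim 2.

The factor $R$ can be correlated with $u'(Z)$. To deal with this we need crude bounds that survive conditioning.

**CLAIM 3.** *Every active face $X$, of size $k$, satisfies*
$$\mathbb E_X\Psi'(X)\le8^{r-k}\,\Psi(X)\qquad\text{and}\qquad\mathbb E_Xu'(X)\le2\cdot8^{r-k}\,\big(u(X)+s(X)\big).$$

We use downward induction on $k$. The first bound is trivial for $k=r$. For $k<r$, consider a term $T(X,Z)$. The variable $R$ of Claim 2 is determined by the coins inside $Z$, is independent of the coins inside $X$, and has mean at most 2. Hence
$$\mathbb E_XT'(X,Z)\le gw\;\mathbb E_X\big[R\;\mathbb E_Zu'(Z)\big]\le4\cdot8^{r-k-1}\,gw\,\big(u(Z)+s(Z)\big).$$
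By Claim 1, the sum of $gw\,(u(Z)+s(Z))$ over $Z$ is at most $2\Psi(X)$. This gives the first bound.

For the second bound there are three cases. If $X$ is doomed, we have (4). If $X$ is viable and $d(X)=0$, then $p(X)=1$, and $u'(X)=0$ unless $X$ is inhibited. As $(1+8\delta_k)^{N_k}\le2$, this gives
$$u'(X)\le2\cdot\mathbf 1[X\text{ is inhibited}]+2\Psi'(X).$$
If $X$ is viable and $d(X)\ge1$, then
$$u'(X)\le2\,(1+8\delta_k)^{d(X)}\,(1+\Psi'(X)).$$
In each case the second bound follows from the first bound and (2).

We prove the last two claims together, by downward induction on $k$. There are no viable faces of size $r$. So let $X$ be a viable face of size $k<r$, and assume that both claims hold for larger faces. Write $\kappa=\kappa(X)$, and let $C$ be the event that $X$ collapses.

**CLAIM 4.** $\;\mathbb E\big[\Psi'(X)\,(1-\mathbf 1[C])\big]\le(1-2\delta_{k+1})\,\Psi(X)+\kappa/2.$

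Fix an active face $Z\supsetneq X$ of size $j$. We abbreviate $g(X,Z)$, $w(Z)$, $u(Z)$, $s(Z)$ and $T(X,Z)$ to $g,w,u,s$ and $T$, and take $R$ from Claim 2.

**Case 1:** $Z$ is viable and $d(Z)\ge1$. Claim 5 applied to $Z$ gives $\mathbb Eu'\le(1-4\delta_j)u$. Using Claims 2 and 3,
$$\mathbb ET'\le gw\,\Big(\mathbb Eu'+\mathbb E\big[(R-1)\,\mathbb E_Zu'\big]\Big)\le(1-3\delta_j)\,T+gws.$$

**Case 2:** $Z$ is viable and $d(Z)=0$. Here $u=T=0$, and Claims 2 and 3 give $\mathbb ET'\le4D\,gws$.

In the other two cases $Z$ is doomed, so by (4),
$$T'\le g'w'u+R\,gw\,p(Z)\,\mathbf 1[Z\text{ is inhibited}].$$
By (2), the last term has expectation at most $2gws$.

**Case 3:** $Z$ is doomed but is not a threat to $X$. Then some active face in $\mathcal W(X,Z)$ is inhibited with probability at least $\lambda\ge8\delta_j$. The last part of Claim 2 gives
$$\mathbb ET'\le(\mathbb ER-\lambda/2)\,T+2gws\le(1-3\delta_j)\,T+2gws.$$

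**Case 4:** $Z$ is a threat to $X$. Since $R\ge1$, we have $R\,(1-\mathbf 1[C])\le R-\mathbf 1[C]$. Hence
$$\mathbb E\big[T'(1-\mathbf 1[C])\big]\le(1+\delta_j-\kappa)\,T+2gws.$$
If $\kappa\ge4\delta_r$, the coefficient of $T$ is again at most $1-3\delta_j$. If $\kappa<4\delta_r$, the coefficient exceeds $1-3\delta_j$ by at most $4\delta_r$. But then $\kappa<\lambda$, so Lemma 6 gives $L(X)\le\kappa/\lambda$. Each threat has $T\le h(X,Z)$, so the total excess over all threats is at most $4\delta_r\kappa/\lambda\le\kappa/2$.

Adding the four cases, the left side of Claim 4 is at most
$$\sum_Z(1-3\delta_{|Z|})\,T(X,Z)+\frac\kappa2+4D\sum_Zg(X,Z)\,w(Z)\,s(Z).$$
Claim 4 now follows from Claim 1, as $\delta_{|Z|}\ge\delta_{k+1}$.

**CLAIM 5.** *If $d(X)\ge1$ or $k=1$, then*
$$\mathbb E\,\Theta'(X)\le(1+8\delta_k)^{d(X)-1}\,\big(1+\Psi(X)-\kappa/2\big).$$
*If $d(X)\ge1$, then also $\mathbb Eu'(X)\le(1-4\delta_k)\,u(X)$.*

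Suppose that $X$ stays viable. If it is inhibited, its level rises by $N_k$. If not, its level falls by one. For $k=1$ this uses the fact that a vertex at level 0 always beeps, and so joins $I$ unless it is inhibited.

Write $\delta=\delta_{k+1}$. We have
$$(1+8\delta_k)^{N_k+1}\le1+32\,\delta_kN_k=1+32\,\delta^{2r+1}.$$
Therefore, in every outcome,
$$\frac{\Theta'(X)}{(1+8\delta_k)^{d(X)-1}}\le\big(1+\Psi'(X)\big)\big(1-\mathbf 1[C]\big)+32\,\delta^{2r+1}\Big(\mathbf 1[X\text{ is inhibited}]+\Psi'(X)\Big).$$
By Claim 4, the first term on the right has expectation at most $1-\kappa/2+(1-2\delta)\Psi(X)$. By (2), (3) and Claim 3, the second has expectation at most
$$32\,\delta^{2r+1}\,\big(4\delta^{1-2r}+D\big)\,\Psi(X)\le160\,\delta^2\,\Psi(X)\le\delta\,\Psi(X).$$
This proves the first statement.

For the second, note that $u'(X)\le\Theta'(X)+\mathbf 1[C]/4$. When $d(X)\ge1$ we have $u(X)=\Theta(X)$, so
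$$\mathbb Eu'(X)\le\frac{u(X)}{1+8\delta_k}-\frac\kappa2+\frac\kappa4\le(1-4\delta_k)\,u(X).$$
This completes the induction.

Finally, apply Claim 5 with $X=\{v\}$, and write $\Theta(v)$ for $\Theta(\{v\})$. From every reachable state,
$$\mathbb E\,\Theta'(v)\le\frac{\Theta(v)}{1+8\delta_1}\le e^{-1/K_r}\,\Theta(v).\tag{5}$$
Initially only the edges have $u>0$, so $\Theta(v)\le1+\deg v$. While $v$ is active, $\Theta(v)\ge1$. The theorem follows by iterating (5) and applying Markov's inequality. □

**COROLLARY 7.** *For fixed $r$ and $c>0$, the algorithm finds an MIS in $O(\log n)$ steps with probability at least $1-n^{-c}$. The expected number of steps is also $O(\log n)$.*

PROOF. By Theorem 2, the probability that some vertex is active after $t$ steps is at most $(n+rm)e^{-t/K_r}$. Since $m\le n^r$, both statements follow. □

## 5. BIT COMPLEXITY AND OTHER MODELS

Faces are not processors, and one vertex may lie in very many of them. However, each edge contains fewer than $2^r$ faces, so every link has to carry only a bounded amount of information per step.

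**THEOREM 8.** *For every fixed rank, an MIS can be found in $O(\log n)$ rounds of the one-bit model, with high probability and in expectation. The output is always correct.*

PROOF. First each vertex sends its identifier to its edges, and each edge returns the list of its vertices, padded to length $r$. This takes $O(\log n)$ rounds. Each vertex now knows the faces containing it, and which of them are edges. The vertex of a face with the smallest identifier is its *host*. The host stores the level of the face and tosses its coin.

In each step, the hosts send each edge $e$ the coins of the faces inside $e$. The edge determines which of these faces are inhibited by a face inside $e$, and tells their hosts. Every inhibiting face lies inside some edge, so each host learns whether its faces are inhibited.

The vertices then report whether they have joined, and each edge tells a vertex if all its other vertices are in $I$. Lastly the vertices report their new status, and each edge relays these reports to its members. A vertex that has decided continues to act as a host until its faces are no longer active.

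A step thus takes $O(2^r)$ rounds, and Corollary 7 applies. □

In the LOCAL model a step takes $O(1)$ rounds. For small degrees we can finish sooner by the shattering method of [4, 9]. We use two known algorithms for graphs in that model.

- In $\mathrm{poly}(\log\log n)$ rounds one can find, with high probability, an independent set within distance $O(\log\log n)$ of every vertex [8, 20].
- A graph with $O(\log n)$ vertices and identifiers of length $O(\log n)$ can be partitioned deterministically, in $\mathrm{poly}(\log\log n)$ rounds, into clusters of weak diameter $\mathrm{poly}(\log\log n)$. The clusters receive $O(\log\log n)$ colours, and adjacent clusters have different colours [10].

**THEOREM 9.** *For every fixed rank, if $n$ and $\Delta$ are known, an MIS can be found with high probability in $O(\log\Delta)+\mathrm{poly}(\log\log n)$ rounds of the LOCAL model.*

PROOF. Let $G$ be the graph joining vertices that share an edge. Run the algorithm with independent coins. Given the current state, $\Theta'(v)$ is determined by the coins of faces lying within distance 3 of $v$ in $G$. So if the vertices of a set $S$ are at pairwise distance at least 7, we can multiply their inequalities (5). The probability that all of $S$ is active after $t$ steps is therefore at most $\big((1+\Delta)e^{-t/K_r}\big)^{|S|}$.

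Let $\ell=\lceil\log_2 n\rceil$. At most $n\Delta^{O(\ell)}$ sets of size $\ell$ are connected in the power $G^{18}$. Hence, for a suitable $t=O(\log\Delta)$, with high probability no such set consists of active vertices at pairwise distance at least 7.

Let $\Gamma$ join the remaining active vertices whose distance in $G$ is at most 6. A maximal independent set of a component of $\Gamma$ is connected in $\Gamma^3$, and so in $G^{18}$. Thus every independent set in a component of $\Gamma$ has fewer than $\ell$ vertices.

Apply the first algorithm to $\Gamma$, and contract each vertex into its nearest selected vertex, breaking ties by identifier. Each contracted component has fewer than $\ell$ vertices, so we can apply the second algorithm to it. Now take the colours in turn, and let each cluster extend $I$ greedily through its own vertices. No edge of the hypergraph meets two clusters of the same colour, so the result is an MIS. These stages take $\mathrm{poly}(\log\log n)$ rounds. □

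Because (5) needs only bounded independence, we can also remove the randomness, by the method used for graphs in [2, 17].

**THEOREM 10.** *For every fixed rank $r$, an MIS can be found deterministically in time $O(\log^2 n)$ on an EREW PRAM with polynomially many processors. The degree of the polynomial depends on $r$.*

PROOF. Let $\Phi=\sum_v\Theta(v)$. Initially $\Phi\le n+rm$, and no vertex is active once $\Phi<1$. We choose the coins in each step so that $\Phi'\le e^{-1/K_r}\Phi$. Then $O(\log n)$ steps suffice.

During these steps every level is $O(\log n)$. All the $\delta_j$ and $N_j$ are powers of 2, so every probability and every term of the potential is a dyadic rational with $O(\log n)$ bits. Choose $b=O(\log n)$ so that $2^b$ exceeds the number of faces and all probabilities are multiples of $2^{-b}$. Label the faces with distinct elements of the field $\mathbb F_{2^b}$.

Given a polynomial $f$ of degree less than $2^{r+1}$ over this field, let $Z$ beep when $f(Z)$, read as an integer, is less than $2^bp(Z)$. A uniformly random $f$ gives $2^{r+1}$-wise independent coins with exactly the required probabilities. By (5), some $f$ gives the required decrease in $\Phi$.

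There are polynomially many choices of $f$, and we try them all in parallel. Simulating the step takes time $O(\log n)$. So does computing $\Phi'$, which needs $r$ layers of sums, and so does selecting the best $f$. □

## 6. CONCLUSION

For every fixed rank, a maximal independent set of a hypergraph can be selected in $O(\log n)$ rounds with one-bit messages, and this is optimal for such messages. With unbounded messages, the bound is within a factor $O(\log\log n)$ of the lower bound for graphs in [14]. The mechanism is still lateral inhibition with feedback. The change is that each group of vertices that can take part in a conflict responds to its own feedback, with larger groups recovering faster.

The result applies to any hereditary graph property defined by finitely many connected forbidden induced subgraphs. Their copies form a hypergraph of bounded rank whose edges have bounded diameter in the network. For example, a maximal set of nodes that induces no triangle, or that induces a graph with degrees at most a given constant, can be found in $O(\log n)$ LOCAL rounds with high probability.

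Two limitations remain. Our constant $K_r$ grows very quickly, and we do not know whether a bound of the form $\mathrm{poly}(r)\log n$ is possible. Also, for $r\ge3$ our implementation uses identifiers to recognise the faces shared by different edges, and sends different bits on different links. It would be interesting to know whether logarithmic time is possible for anonymous nodes that can only broadcast.
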